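\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Geodesic Completeness and the Existence of\\ Linear Observed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system on a manifold with connection is linear observed if its flow preserves the connection and its error vector, in possibly redundant coordinates, obeys a linear equation whose matrix does not depend on the state. Liu and Shen gave an existence criterion for complete analytic connections with parallel torsion. We treat complete smooth connections with arbitrary torsion. When the fundamental group is finite, we prove that every accessible system preserving the connection is linear observed. Thus state independence comes for free. Counterexamples show that none of completeness, accessibility and finiteness of the fundamental group can be omitted. On a complete simply-connected $n$-manifold, the number of error coordinates is bounded in terms of $n$, and accessible linear observed systems exist if and only if curvature and torsion, with $n^2$ covariant derivatives, are linearly equivalent at all points.
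\end{abstract}

\section{Introduction}

\PARstart{T}{he} difference of two trajectories of a linear system obeys an equation that is exactly linear and involves neither trajectory. Barrau and Bonnabel showed that both properties survive for group affine systems on Lie groups, and derived from them the convergence guarantees of the invariant Kalman filter \cite{InEKF,LoS}. Many state spaces in navigation, starting with the sphere of gravity directions, are not groups. It is therefore natural to ask which manifolds carry systems with these two properties, called linear observed systems.

Liu and Shen \cite{LS} posed this question on a manifold with a connection $\nabla$. Their main result \cite[Theorem~6]{LS} assumes that $\nabla$ is complete and analytic with parallel torsion. Its criterion is that the linear maps propagating the error preserve the curvature and all its covariant derivatives. The proof extends these maps to local affine transformations, which accounts for exactness. It does not construct error coordinates in which the Jacobian is independent of the state. Other approaches start from a group. The global observers of \cite{LS2} are designed on Lie groups. The equivariant filter \cite{EqF} works on homogeneous spaces, with an error equation that in general depends on the observer state through a transformed input. Weak symmetry \cite{Weak} factors a freely acting group out of the error dynamics.

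In this letter we construct the missing coordinates for accessible systems, without analyticity or any condition on torsion. Here the state space is a homogeneous space $G/H$, and the task is to embed its isotropy representation in a finite-dimensional representation of $G$. This is immediate for the reductive spaces of Nomizu \cite{Nomizu54}, where the adjoint representation serves. Invariant connections also exist on non-reductive spaces \cite{Wang,Vinberg}, and there the embedding can fail. We show that on a simply-connected space geodesic completeness forces it to exist. We know of no earlier statement of this fact. Our contributions are as follows:
\begin{itemize}
\item on a complete smooth manifold with finite fundamental group, an accessible system is linear observed if and only if it preserves the connection; in the simply-connected case the number of error coordinates is bounded in terms of the dimension (Theorem~\ref{th:main});
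\item on a complete simply-connected smooth manifold, a finite-order condition on curvature and torsion is equivalent to the existence of an accessible linear observed system, and under this condition all linear observed systems are classified (Theorem~\ref{th:exist});
\item the first statement becomes false if completeness, accessibility or finiteness of the fundamental group is omitted (Theorem~\ref{th:sharp}).
\end{itemize}

Section~\ref{sec:pre} fixes notation and lists the results we quote. Section~\ref{sec:theory} states the theory, Section~\ref{sec:example} applies it to velocity-aided tilt estimation, and Section~\ref{sec:conclusion} concludes. The proofs of the theorems are collected in the appendix.

\section{Preliminaries}\label{sec:pre}

Throughout, $M$ is a connected smooth manifold of dimension $n$, and $\nabla$ is a smooth connection with curvature $\cR(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ and torsion $\tau$. Complete means geodesically complete. The Lie derivative is written $L_X$. A Lie algebra $\mf g$ of vector fields is transitive if its values span every tangent space. Its isotropy algebra at $q$ is $\mf g_q=\{X\in\mf g: X(q)=0\}$.

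A vector field is affine if its local flow preserves $\nabla$. We use the following facts from \cite{KN}. Affine fields form a Lie algebra $\mf{aff}(M,\nabla)$ of dimension at most $n^2+n$. An affine field on a connected open set is determined by its germ at one point. If $\nabla$ is complete, so is every affine field. If $\tau=0$, an affine field satisfies the Jacobi equation $\nabla_{\dot\gamma}\nabla_{\dot\gamma}X=\cR(\dot\gamma,X)\dot\gamma$ along each geodesic $\gamma$. Finally, a finite-dimensional Lie algebra of complete fields integrates to an action of the corresponding simply-connected Lie group \cite{Palais}.

All modules are finite-dimensional. We use the theorems of Levi and Engel, the representation theory of $\mf{sl}_2$, and Whitehead's lemma \cite{Jacobson}. The last says that if $\mf s$ is semisimple, $Q$ is an $\mf s$-module, and a linear map $c:\mf s\to Q$ satisfies $c([X,Y])=Xc(Y)-Yc(X)$, then $c(X)=Xv$ for some $v\in Q$.

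Let $\mathbf H$ be a closed subgroup of a complex linear algebraic group $\mathbf G$. The extension theorem of Bia\l ynicki-Birula, Hochschild and Mostow \cite{BHM} states that \emph{if $\mathbf G/\mathbf H$ is quasi-affine, then every rational $\mathbf H$-module embeds in a rational $\mathbf G$-module}. The quotient is quasi-affine when $\mathbf H$ is the stabilizer of a vector in a rational module. It is affine when $\mathbf H$ is normal, and when a solvable algebraic subgroup of $\mathbf G$ acts transitively on it. See \cite[Section~3]{Timashev}.

\section{Main Theory}\label{sec:theory}

The theory has six parts. We first define the linear observed property and reduce state independence to a condition on a single $n$-form. We then show that completeness yields state independence, and deduce the existence theorem. Counterexamples and a discussion close the section.

\subsection{Dynamics and Error Coordinates}

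\begin{definition}[Dynamics]
A \textbf{system} on $M$ is a family of smooth vector fields $X_u$ indexed by the input $u$. We write $\mf g$ for the Lie algebra they generate. The system is \textbf{accessible} if $\mf g$ is transitive, and \textbf{affine} if every $X_u$ is affine.
\end{definition}

Let $\Phi^t$ be the flow under a piecewise constant input $u_t$. For an affine system,
\begin{equation}\label{eq:exact}
\Phi^t(\exp_{\hat p}v)=\exp_{\Phi^t(\hat p)}(d\Phi^t\,v).
\end{equation}
So the error vector at the estimate $\Phi^t(\hat p)$ is exactly $d\Phi^t v$. This vector moves between tangent spaces, and coordinates are needed before its equation has a matrix.

\begin{definition}[Linear Observed Systems]\label{def:los}
\textbf{Error coordinates} of dimension $N$ are a smooth $\RR^N$-valued $1$-form $\theta$ that is injective on each tangent space. A system is \textbf{linear observed} if it is affine and there are error coordinates $\theta$ and constant matrices $\bs A_u$ with
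\begin{equation}\label{eq:si}
L_{X_u}\theta=\bs A_u\theta\quad\text{for all }u.
\end{equation}
\end{definition}

Put $\bs e_t=\theta(d\Phi^tv)$. Since $\frac{d}{dt}(\Phi^t)^*\theta=(\Phi^t)^*L_{X_{u_t}}\theta$, condition (\ref{eq:si}) is equivalent to
\begin{equation}\label{eq:error}
\dot{\bs e}_t=\bs A_{u_t}\bs e_t
\end{equation}
for all inputs and all initial errors $v$. Such a $\theta$ exists if and only if some finite-dimensional space of $1$-forms is stable under $\mf g$ and spans every cotangent space.

\begin{remark}
Equations (\ref{eq:exact}) and (\ref{eq:error}) correspond to the two clauses of \cite[Definition~4]{LS}. We make two conventions explicit. First, $\theta$ depends on the state only. If frames could depend on the past trajectory, transporting them by the flow would give $\bs A_u=0$ for every system. Second, $N$ may exceed $n$. This is already so in the example of \cite{LS}, where $M=S^2$ and $N=3$, and it is unavoidable on manifolds that are not parallelizable.
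\end{remark}

\subsection{Linear Observed Property from a Single Form}

Call a tensor field \textbf{$\mf g$-finite} if it lies in a finite-dimensional space stable under all $L_X$, $X\in\mf g$. The next criterion needs neither completeness nor a topological assumption.

\begin{theorem}\label{th:volume}
An accessible affine system is linear observed if and only if $M$ carries a $\mf g$-finite $n$-form that is not identically zero.
\end{theorem}

\begin{corollary}\label{cor:volume}
If $\nabla$ has a parallel volume form, every accessible affine system is linear observed.
\end{corollary}

\subsection{Linear Observed Property from Completeness}

A general connection provides no obvious $\mf g$-finite form. The following is our central result.

\begin{theorem}\label{th:main}
For each $n$ there is an integer $N(n)$ with the following property. Let $(M,\nabla)$ be a complete smooth $n$-manifold with arbitrary torsion, and consider an accessible affine system on it.
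\begin{enumerate}
\item The lift of the system to the universal cover is linear observed with $N\le N(n)$. So is its restriction to any simply-connected open subset of $M$.
\item If $\pi_1(M)$ is finite, the system is linear observed on $M$.
\end{enumerate}
In particular, on a complete manifold with finite fundamental group, an accessible system is linear observed if and only if it is affine.
\end{theorem}

The proof builds a parallel distribution along which the curvature is nilpotent. Completeness lets us follow at most $n$ geodesic segments in this distribution to a common zero of a certain semisimple algebra of fields. At that point the extension theorem applies to the isotropy representation.

\subsection{Existence and Classification}

The system $X_u=0$ is linear observed on every manifold, so an existence theorem must exclude degenerate systems. Accessibility does this.

\begin{theorem}\label{th:exist}
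Let $(M,\nabla)$ be a complete simply-connected smooth $n$-manifold with arbitrary torsion. The following are equivalent.
\begin{enumerate}
\item There is an accessible linear observed system on $(M,\nabla)$.
\item For all $p,q\in M$, some linear isomorphism $\bs F:T_pM\to T_qM$ maps $(\nabla^m\cR)_p$ to $(\nabla^m\cR)_q$ and $(\nabla^m\tau)_p$ to $(\nabla^m\tau)_q$ for $0\le m\le n^2$.
\item The Lie algebra $\mf{aff}(M,\nabla)$ is transitive.
\end{enumerate}
When these hold, the linear observed systems, accessible or not, are exactly the families in $\mf{aff}(M,\nabla)$. A single $\theta$ with $N\le N(n)$ serves all of them, and $\bs A_u$ can be taken linear in $X_u$.
\end{theorem}

\begin{remark}
The implication from 2) to 3), including the order $n^2$, is the theorem of Singer \cite{Singer} in the form given by Pecastaing \cite{Pecastaing}, combined with the continuation argument of Nomizu \cite{Nomizu60}. The new parts are the implication from 3) to 1) and the classification.
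\end{remark}

\subsection{None of the Hypotheses Can Be Omitted}

\begin{theorem}\label{th:sharp}
There are affine systems on manifolds with analytic torsion-free connections as follows.
\begin{enumerate}
\item For each $\lambda>0$, an accessible system on an incomplete simply-connected $5$-manifold that is linear observed if and only if $\lambda$ is rational. In that case it needs $N\ge1+3\lambda/5$.
\item A non-accessible system on a complete simply-connected $5$-manifold that is not linear observed on any non-empty open subset.
\item An accessible system on a complete $7$-manifold with infinite fundamental group that is not linear observed.
\end{enumerate}
\end{theorem}

By 1), completeness is needed both for the existence of $\theta$ and for the bound on $N$. In 2), the manifold satisfies every hypothesis of \cite[Theorem~6]{LS}, and $d\Phi^t$ preserves all $\nabla^m\cR$. Preservation of curvature along the flow therefore does not by itself give state independence in the sense of Definition~\ref{def:los}.

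\subsection{Discussions}

Non-parallel torsion produces new state spaces even when $\cR=0$ and $N=n$. Let $C_1,\dots,C_7$ be anticommuting skew-symmetric $8\times8$ matrices with $C_i^2=-I$. The fields $C_ix$ form a frame on $S^7$, with dual coframe $\theta^i=\langle C_ix,dx\rangle$. Declaring this frame parallel gives the complete flat connection of Cartan and Schouten; see \cite{AF}. The fields $X=C_iC_jx$, $i<j$, generate the transitive action of ${\rm Spin}(7)$. They satisfy $L_X\theta^k=\langle[C_k,C_iC_j]x,dx\rangle$, which is a constant combination of $\theta^1,\dots,\theta^7$. Hence they are affine and form a linear observed system with $N=7$. Since $S^7$ is not a Lie group, the group structure found in the flat case \cite[Theorem~7]{LS} does depend on parallel torsion.

Our proof gives no explicit value for $N(n)$. As in \cite{LS}, the results concern propagation of the error, and convergence of an observer also depends on the output map.

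\section{An Example from Inertial Navigation}\label{sec:example}

Let $\bs q\in S^2$ be the direction of gravity and $\bs v\in\RR^3$ the velocity of a vehicle, both in the body frame. With gyroscope input $\bs\omega$, accelerometer input $\bs a$ and gravity constant $g_0$,
\begin{equation}\label{eq:nav}
\dot{\bs q}=-\bs\omega^\times\bs q,\qquad
\dot{\bs v}=-\bs\omega^\times\bs v+\bs a+g_0\bs q,
\end{equation}
where $\bs\omega^\times$ is the cross-product matrix. The term $g_0\bs q$ does not preserve the product connection of $S^2\times\RR^3$. We use instead the torsion-free connection with geodesic equations
\begin{equation}\label{eq:geo}
\bs q''=-\Vert\bs q'\Vert^2\bs q,\qquad \bs v''=-\langle\bs q',\bs v'\rangle\,\bs q.
\end{equation}

\begin{theorem}\label{th:example}
The connection (\ref{eq:geo}) is complete and has $\nabla\cR\neq0$. The system (\ref{eq:nav}) is accessible and linear observed for it. In the coordinates $\theta=(d\bs q,d\bs v)$ the geodesic error obeys
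\begin{equation*}
\dot{\bs e}=\begin{bmatrix}-\bs\omega^\times&0\\ g_0I&-\bs\omega^\times\end{bmatrix}\bs e,
\end{equation*}
and $N=6$ is the smallest possible dimension.
\end{theorem}

This connection lies outside the parallel-curvature condition of \cite[Corollary~1]{LS}.

\section{Conclusions}\label{sec:conclusion}

For accessible systems on complete manifolds with finite fundamental group, preserving the connection already implies an exact, state-independent linear error equation. On complete simply-connected manifolds this yields an existence criterion of finite order, with no assumption of analyticity or parallel torsion. The smallest possible $N(n)$ remains to be determined.

\section*{APPENDIX}

\subsection{Proof of Theorem~\ref{th:volume} and Its Corollary}

\begin{proof}
If $\theta$ satisfies (\ref{eq:si}), every wedge product of $n$ of its components is $\mf g$-finite, and one of them is non-zero.

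Conversely, let $\mathcal V\ne0$ be a finite-dimensional $\mf g$-stable space of $n$-forms. Its common zero set is closed and invariant under the local flows of $\mf g$. By transitivity it is also open, so it is empty. Since $\dim\mf g<\infty$, the $1$-forms
\[
\mu(X_1,\dots,X_{n-1},\cdot\,),\qquad \mu\in\mathcal V,\ X_i\in\mf g,
\]
span a finite-dimensional $\mf g$-stable space. They span every cotangent space by transitivity. A basis of this space gives $\theta$.

If $\mu$ is a parallel volume form and $X$ is affine, then $L_X\mu$ is parallel, hence a constant multiple of $\mu$. This proves the corollary.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $\mf g$ be a finite-dimensional real or complex Lie algebra, $\mf h$ a subalgebra, $W$ a $\mf g$-module, and $\beta$ a bilinear form on $W\times\mf g$. Put
\[
\mf l=\{X\in\mf g:\beta(W,X)=0\}.
\]
Consider the identity
\begin{equation}\label{eq:beta}
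\beta(Yw,X)+\beta(w,[Y,X])=0
\end{equation}
for all $Y\in\mf l$, $w\in W$ and $X\in\mf g$. It implies that $\mf l$ is a subalgebra. We say that \emph{condition $(*)$} holds if (\ref{eq:beta}) holds and $\mf l=\mf h+\mf r$ for some solvable ideal $\mf r$ of $\mf l$.

\begin{lemma}\label{lem:geo}
Let $\mf g$ be a transitive Lie algebra of affine fields on a complete $(M,\nabla)$. There are a point $q$, a module $W$ of dimension bounded in terms of $n$, and a form $\beta$, such that $(*)$ holds with $\mf h=\mf g_q$.
\end{lemma}

\begin{proof}
The connection $\nabla-\frac12\tau$ has the same geodesics as $\nabla$ and is preserved by $\mf g$. So we may assume $\tau=0$. The simply-connected group $G$ of $\mf g$ acts transitively on $M$, preserving $\nabla$ and $\mf g$. The families of subspaces defined below are $G$-invariant, and are therefore smooth subbundles.

\emph{Step 1: an algebra of endomorphisms.} Following Kostant \cite{Kostant}, put $B_Xv=-\nabla_vX$ for $X\in\mf g$. On vector fields we have $\nabla_X=L_X-B_X$. Since $X$ is affine, $L_XB_Y=B_{[X,Y]}$. Substituting in the definitions of curvature and torsion gives, for $X,Y\in\mf g$,
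\begin{align}
\cR(X,Y)&=[B_X,B_Y]-B_{[X,Y]},\label{eq:R}\\
[X,Y]&=B_XY-B_YX.\label{eq:cocycle}
\end{align}
Let $\mathcal E_p\subset{\rm End}(T_pM)$ be the unital associative algebra generated by all $B_X(p)$. It is spanned by products of fewer than $n^2$ generators. By (\ref{eq:R}) and transitivity, it contains every $\cR(v,w)$ with $v,w\in T_pM$. Define the ideal
\[
J_p=\{E\in\mathcal E_p:\tr(EE')=0\text{ for all }E'\in\mathcal E_p\}.
\]
All positive powers of an element of $J_p$ have trace zero, so each element is nilpotent. By Engel's theorem, $J_p^{\,n}=0$.

\emph{Step 2: a parallel filtration.} Let $\Omega_0$ be the real span of the $1$-forms
\[
v\mapsto\tr\big(\cR(v,X)B_{Y_1}\cdots B_{Y_k}\big),
\]
where $X,Y_i\in\mf g$ and $0\le k<n^2$. Let $\Omega_{j+1}$ be spanned by
\[
\alpha,\quad \alpha\circ B_X,\quad d(\alpha(X))\qquad(\alpha\in\Omega_j,\ X\in\mf g).
\]
By the Leibniz rule and $L_X\cR=0$, each $\Omega_j$ is a $\mf g$-module under the Lie derivative. Its dimension is bounded in terms of $n$ and $j$, because $\dim\mf g\le n^2+n$.

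The common kernels $\ker\Omega_j\subset TM$ decrease, so $\ker\Omega_j=\ker\Omega_{j+1}$ for some $j\le n$. Put $W=\Omega_j$ and $D=\ker W$. Then:
\begin{enumerate}
\item[(a)] $B_XD\subset D$ for $X\in\mf g$;
\item[(b)] $d(\alpha(X))$ vanishes on $D$ for $\alpha\in W$, $X\in\mf g$;
\item[(c)] $\cR(v,w)\in J_p$ for $v\in D_p$, $w\in T_pM$.
\end{enumerate}
Here (a) and (b) follow from $D=\ker\Omega_{j+1}$, and (c) from $D\subset\ker\Omega_0$.

Set $D_k=J^kD$, so that $D=D_0\supset\dots\supset D_n=0$. Sections of $D_k$ are preserved by $L_X$ because of $G$-invariance, and by $B_X$ because of (a) and the ideal property. Hence they are preserved by $\nabla_X$ for every $X\in\mf g$. By transitivity, each $D_k$ is parallel.

\emph{Step 3: the form $\beta$.} Define $\beta_p(\alpha,X)=\alpha(X)(p)$. Fix $p_0\in M$ and let $\beta=\beta_{p_0}$. Then $\mf l=\{X:X(p_0)\in D\}$. The identity
\[
Y(\alpha(X))=(L_Y\alpha)(X)+\alpha([Y,X])
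\]
and (b) give (\ref{eq:beta}). Also by (b), $\beta_p$ is constant along curves tangent to $D$. Take a Levi decomposition $\mf l=\mf s+\mf r$, with $\mf s$ semisimple and $\mf r$ the radical.

\emph{Step 4: a common zero of $\mf s$.} We apply the classical fixed-point argument for semisimple algebras of affine maps to one quotient $D_k/D_{k+1}$ at a time. Suppose that $p_k$ is joined to $p_0$ by a broken geodesic tangent to $D$, and that $X(p_k)\in D_k$ for all $X\in\mf s$. This holds for $k=0$.

Let $Q$ be the fibre of $D_k/D_{k+1}$ at $p_k$. For $X,Y\in\mf s$, the operator $\cR(X,Y)$ acts as zero on $Q$ by (c). By (\ref{eq:R}), $X\mapsto B_X$ makes $Q$ an $\mf s$-module. By (\ref{eq:cocycle}), Whitehead's lemma applies to the map $X\mapsto X(p_k)\bmod D_{k+1}$. So there is a vector $v\in D_k$ at $p_k$ with
\[
X(p_k)-B_Xv\in D_{k+1}\quad\text{for all }X\in\mf s.
\]
By completeness, $\gamma(t)=\exp_{p_k}(tv)$ is defined on $[0,1]$. It is tangent to the parallel subbundle $D_k$. The Jacobi equation and (c) give
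\[
\nabla_{\dot\gamma}\nabla_{\dot\gamma}X=\cR(\dot\gamma,X)\dot\gamma\in JD_k=D_{k+1}.
\]
In a parallel frame along $\gamma$ the subspace $D_{k+1}$ is constant. Integrating twice in this frame gives
\[
X(\gamma(t))\equiv X(p_k)-tB_Xv\pmod{D_{k+1}}.
\]
Thus $p_{k+1}=\gamma(1)$ satisfies the hypothesis with $k+1$ in place of $k$.

At $q=p_n$ we obtain $\mf s\subset\mf g_q$. Since $\beta_q=\beta$, we also have $\mf g_q\subset\mf l$. Hence $\mf l=\mf g_q+\mf r$.
\end{proof}

\begin{lemma}\label{lem:alg}
Under condition $(*)$, the $\mf h$-module $\mf g/\mf h$ embeds in a $\mf g$-module whose dimension is bounded in terms of $\dim\mf g$ and $\dim W$.
\end{lemma}

\begin{proof}
Condition $(*)$ survives complexification, and a complex module is a real module of twice the dimension. So we work over $\mathbb C$.

Write $\sigma$ for the action of $\mf g$ on $W$, and put $\rho(X)=(\sigma(X),{\rm ad}\,X)$. Let $\mathbf G$ be the algebraic group of pairs $(a,\phi)\in{\rm GL}(W)\times{\rm Aut}(\mf g)$ such that
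\[
a\,\sigma(X)\,a^{-1}=\sigma(\phi X)\quad\text{for all }X\in\mf g.
\]
It contains $\exp\rho(\mf g)$, and $(a,\phi)$ conjugates $\rho(X)$ to $\rho(\phi X)$. Let $\mathbf K\subset\mathbf G$ be the stabilizer of $\beta$. Let $\mathbf H$, $\mathbf R$ and $\mathbf L$ be the Zariski closures of the groups generated by $\exp\rho(\mf h)$, $\exp\rho(\mf r)$ and $\exp\rho(\mf l)$. By (\ref{eq:beta}),
\[
\mathbf H\subset\mathbf L\subset\mathbf K\subset\mathbf G.
\]
Each successive quotient is quasi-affine:
\begin{itemize}
\item $\mathbf R$ is solvable and normal in $\mathbf L$. The product $\mathbf R\mathbf H$ is a closed subgroup whose Lie algebra contains $\rho(\mf l)$, so it equals $\mathbf L$. Thus $\mathbf R$ is transitive on $\mathbf L/\mathbf H$.
\item Each $(a,\phi)\in\mathbf K$ satisfies $\phi\mf l=\mf l$, by the definition of $\mf l$. Thus $\mathbf L$ is normal in $\mathbf K$.
\item $\mathbf K$ is the stabilizer of a vector in $(W\otimes\mf g)^*$.
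\end{itemize}
The group $\mathbf H$ preserves $\mf h$, so $\mf g/\mf h$ is a rational $\mathbf H$-module. Three applications of the extension theorem embed it in a rational $\mathbf G$-module. Differentiating and composing with $\rho$ gives an embedding in a $\mf g$-module.

It remains to bound the dimension. Fix $\dim\mf g$ and $\dim W$. Encode the data by the structure constants of $\mf g$, the matrices of $\sigma$ and $\beta$, and two square matrices whose columns span $\mf h$ and $\mf r$. The axioms and condition $(*)$ are first-order statements over $\mathbb C$ about these entries. By quantifier elimination they define a constructible set $\mathcal C$. For the same reason, the data admitting an embedding in a module of dimension at most $N$ form a constructible subset $\mathcal C_N$. We have shown that $\mathcal C=\bigcup_N\mathcal C_N$.

An irreducible complex variety is not a countable union of proper closed subsets. So each irreducible locally closed subset of $\mathcal C$ has a dense open part inside some $\mathcal C_N$. Induction on dimension gives $\mathcal C=\mathcal C_N$ for a single $N$.
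\end{proof}

{\noindent\hspace{2em}{\itshape Proof of Theorem~\ref{th:main}: }}Completeness, accessibility and the affine property pass to the universal cover, and simply-connected open subsets of $M$ lift to it. For 1) we may therefore assume that $M$ is simply-connected.

Let the simply-connected group $G$ of $\mf g$ act on $M$, with $\exp(tX)$ acting as the flow of $X$ at time $-t$. Take $q$ from Lemma~\ref{lem:geo}. Its stabilizer $H$ is connected, because $M=G/H$ is simply-connected. It acts on $T_qM=\mf g/\mf g_q$ by the adjoint action. Lemma~\ref{lem:alg} and integration give a representation $\pi$ of $G$ on $\RR^N$ and an injective $H$-equivariant linear map $\iota:T_qM\to\RR^N$. Here $N$ is bounded by a number $N(n)$ depending only on $n$. The formula
\[
\theta_{gq}=\pi(g)\circ\iota\circ(dg_q)^{-1},\qquad g\in G,
\]
is well defined by equivariance. It gives error coordinates with $g^*\theta=\pi(g)\theta$. Differentiation yields
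\begin{equation}\label{eq:theta}
L_X\theta=-d\pi(X)\,\theta,\qquad X\in\mf g,
\end{equation}
which proves 1).

For 2), let $\Gamma$ be the deck group, of order $r$, and let $\theta$ be the coordinates just constructed on the cover. Fix $p\in M$. Some linear combination $\mu$ of $n$-fold wedge products of components of $\theta$ is non-zero at all $r$ points above $p$. Deck transformations preserve the lifted fields, so each $\gamma^*\mu$ is $\mf g$-finite. The product $\bigotimes_{\gamma\in\Gamma}\gamma^*\mu$ is $\Gamma$-invariant, since its factors are sections of one line bundle. It descends to a $\mf g$-finite section of $(\Lambda^nT^*M)^{\otimes r}$ that is non-zero at $p$.

Choose $X_1,\dots,X_n\in\mf g$ independent at $p$, and contract this section with $(X_1\wedge\dots\wedge X_n)^{\otimes(r-1)}$. The result is a non-zero $\mf g$-finite $n$-form on $M$, and Theorem~\ref{th:volume} applies.
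\endproof

\subsection{Proof of Theorem~\ref{th:exist}}

\begin{proof}
If 1) holds, the flows generate a transitive group of affine transformations, and their differentials give 2). If 3) holds, apply Theorem~\ref{th:main} to the system of all affine fields. This gives 1), and (\ref{eq:theta}) gives the final assertions.

For the reader's convenience we include the known argument from 2) to 3). On the frame bundle $P$, the standard horizontal and fundamental fields give a frame $Z_a$. Write $[Z_a,Z_b]=\sum_i c_{ab}^iZ_i$. The functions $c^i_{ab}$ are constants or linear combinations of components of $\cR$ and $\tau$. Let $K_m$ be the function on $P$ listing the components of $\nabla^j\cR$ and $\nabla^j\tau$ for $j\le m$, with $K_{-1}=0$. Put $\mathcal K_m=\ker dK_m$.

For $m\le n^2$, condition 2) says that the image of $K_m$ is one ${\rm GL}(n,\RR)$-orbit. Hence $K_m$ has constant rank, and this rank is attained on vertical vectors. So $\mathcal K_m$ is a subbundle projecting onto $TM$, of rank between $n$ and $n+n^2$. It follows that $\mathcal K_m=\mathcal K_{m+1}=:\mathcal K$ for some $-1\le m<n^2$.

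Define a connection on $TP$ by $\nabla'_{Z_a}Y=[Z_a,Y]$. Since $Z_aK_m$ is linear in $K_{m+1}$, every section $Y$ of $\mathcal K$ satisfies $[Z_a,Y]K_m=0$. So $\nabla'$ preserves $\mathcal K$. Its curvature on $(Z_a,Z_b)$ sends $Y$ to $-\sum_i(Yc^i_{ab})Z_i$, which vanishes on $\mathcal K\subset\mathcal K_0$. Therefore each vector of $\mathcal K$ extends to a local field commuting with all $Z_a$, that is, to the lift of a local affine field. Conversely, such lifts take values in $\mathcal K$.

The germs of affine fields thus span each tangent space, and form spaces of the same finite dimension at all points. By unique continuation they form a locally constant sheaf. Since $M$ is simply-connected, every germ extends to $M$, which gives 3).
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

\begin{proof}
\emph{Parts 1) and 2).} Let $S$ be the universal cover of ${\rm SL}(2,\RR)$. Let $\xi_0={\rm diag}(1,-1)$, $\xi_+$, $\xi_-$ be the standard basis of $\mf{sl}_2$, with dual left-invariant forms $\omega^0,\omega^+,\omega^-$. Define $M_\lambda$ as the quotient of $S\times\RR^3$ by
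\begin{equation}\label{eq:quot}
(s,x)\sim(s\exp t\xi_0,\ e^{-\lambda t}x),\qquad t\in\RR.
\end{equation}
It is a vector bundle over the simply-connected symmetric space $S/\exp\RR\xi_0$. The principal connection $\omega^0$ induces connections on this bundle and on the tangent bundle of the base. It also splits $TM_\lambda$ as the sum of their pull-backs. Let $\nabla$ be the torsion-free part of the resulting connection. Its geodesics are
\[
t\mapsto[s\exp t\xi,\ x+tw],\qquad \xi\in{\rm span}(\xi_+,\xi_-),\ w\in\RR^3.
\]
So $\nabla$ is complete, analytic and invariant under $S\times{\rm SL}(3,\RR)$. Take as the system all generators of this action, so that $\mf g\cong\mf{sl}_2\oplus\mf{sl}_3$. The complement $M_\lambda^\circ$ of the zero section is a dense open orbit. It is simply-connected and incomplete.

Suppose that the system is linear observed on a non-empty open set, with $N$ error coordinates. After a translation by the group, the set contains $q=[1,(1,0,0)^\top]$. The components of $\theta$ span a $\mf g$-module $\Theta$ of dimension at most $N$. Evaluation embeds $T_qM_\lambda$ in $\Theta^*$ as a $\mf g_q$-module.

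Let $E_{12}\in\mf{sl}_3$ be the matrix unit and let $\eta={\rm diag}(1,-1,0)$. Then $\mf g_q$ contains $(0,E_{12})$ and $(\xi_0,-\lambda\eta)$. The first has trace $0$ on $T_qM_\lambda$. The second has trace $0$ on the base and acts as $\lambda(I-\eta)$ on the fibre, so its trace is $3\lambda$. Hence $\Lambda^5\Theta^*$ contains a vector $z\neq0$ with
\[
E_{12}z=0,\qquad(\xi_0-\lambda\eta)z=3\lambda z.
\]
On $\ker E_{12}\subset\Lambda^5\Theta^*$, the operators $\xi_0$ and $\eta$ commute and are diagonalizable. By $\mf{sl}_2$ theory, their respective eigenvalues are integers $k$ and $m$ with $|k|\le5(N-1)$ and $m\ge0$. Some such pair satisfies $k=\lambda(m+3)$. Thus $\lambda$ is rational and $N\ge1+3\lambda/5$. Taking $M_\lambda$ with $\lambda$ irrational proves 2).

If $\lambda$ is rational, choose an integer $m\ge0$ for which $k=\lambda(m+3)$ is an integer. Let $s_{11}$ be the upper left entry of the image of $s$ in ${\rm SL}(2,\RR)$. The form
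\[
s_{11}^{\,k}\,x_1^{\,m}\ \omega^+\wedge\omega^-\wedge\bigwedge_{i=1}^3(dx_i+\lambda x_i\omega^0)
\]
is invariant under the action (\ref{eq:quot}) and vanishes on its generator, so it descends to $M_\lambda$. It is $\mf g$-finite, being a polynomial times an $S\times{\rm SL}(3,\RR)$-invariant form. Theorem~\ref{th:volume} on $M_\lambda^\circ$ completes the proof of 1).

\emph{Part 3).} Write $S_0={\rm SL}(2,\RR)$, and use coordinates $(s,y,r)$ on $S_0\times\RR\times S_0$. Take the torsion-free connection whose geodesics are given by
\[
s=s_0\exp t\xi,\qquad \ddot y=-\det(\dot s)\,y,\qquad r=r_0\exp t\zeta,
\]
with $\xi,\zeta\in\mf{sl}_2$. It is complete, because $\det\dot s=\det\xi$ is constant. Since $\xi^2=-\det(\xi)I$, the entries of $s$ satisfy the same equation as $y$. So the fields $s_{11}\partial_y$ and $s_{21}\partial_y$ are affine. Together with the generators of left translation in $s$ and $r$, they form an accessible affine system. It preserves the product $\nu$ of the two Haar forms and $dy$.

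Let $\Gamma\subset{\rm SL}(2,\mathbb Z)$ be free of rank two, and let $B\subset S_0$ be the upper triangular subgroup. Define a homomorphism $b:\Gamma\to B$ by sending the generators to ${\rm diag}(2,\frac12)$ and $\exp\xi_+$. The action
\[
(s,y,r)\cdot\gamma=(s\,b(\gamma),\ b_{11}(\gamma)\,y,\ r\gamma)
\]
is free, proper and affine, and it preserves each field of the system. The quotient $M$ is therefore complete and carries an accessible affine system.

Suppose that this system is linear observed. By Theorem~\ref{th:volume}, applied with forms written as $f\nu$, there is a non-zero $\mf g$-module of functions $f$ satisfying
\[
f\big((s,y,r)\cdot\gamma\big)=b_{11}(\gamma)^{-1}f(s,y,r).
\]
The commuting fields $s_{i1}\partial_y$ lie in $[\mf g,{\rm rad}\,\mf g]$, so they act nilpotently on this module \cite{Jacobson}. We may thus choose $f\ne0$ annihilated by both, that is, independent of $y$. Being finite under $\mf{sl}_2\oplus\mf{sl}_2$, this $f$ is a matrix coefficient of $S_0\times S_0$, hence a polynomial in $s$ and $r$.

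The complex Zariski closure of $\{(b(\gamma),\gamma)\}$ projects onto the complexifications of both $B$ and $S_0$. Since $B$ is metabelian and ${\rm SL}(2,\mathbb C)$ is perfect, its second derived group is $1\times{\rm SL}(2,\mathbb C)$. So the closure is the full product, and
\[
f(sb,r)=b_{11}^{-1}f(s,r)\quad\text{for all }b\in B.
\]
For a suitable $r$, the polynomial $f(\cdot,r)$ is then a non-zero highest weight vector of weight $-1$ for right translation. This is impossible in a finite-dimensional $\mf{sl}_2$-module.
\end{proof}

\subsection{Proof of Theorem~\ref{th:example}}

\begin{proof}
In (\ref{eq:geo}), $\bs q$ follows a great circle and $\bs v$ solves a linear equation, so the connection is complete. Simultaneous rotations of $\bs q$ and $\bs v$ preserve (\ref{eq:geo}), as do the maps $\bs v\mapsto\bs v+\bs a+c\bs q$. Hence (\ref{eq:nav}) is affine. Its Lie algebra contains the rotations and the translations of $\bs v$, so it is accessible. Differentiating (\ref{eq:nav}) gives (\ref{eq:si}) with the stated matrix.

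Let $\gamma$ be a geodesic with $\Vert\bs q'\Vert=1$ and $\bs v$ constant. The $\RR^3$ factor is parallel along $\gamma$, with
\[
\nabla_{\gamma'}\bs w=\bs w'+\tfrac12\langle\bs q',\bs w\rangle\bs q.
\]
Constant vectors $\bs w$ are affine fields. Differentiating twice, the Jacobi equation gives
\[
\cR(\gamma',\bs w)\gamma'=\tfrac12\langle\bs q',\bs w\rangle\bs q'-\tfrac12\langle\bs q,\bs w\rangle\bs q.
\]
The eigenspace of this operator for $-\frac12$ is $\RR\bs q$. It is not parallel, because $\nabla_{\gamma'}\bs q=\bs q'$. Hence $\nabla\cR\ne0$.

Finally, let $\Theta$ be the span of the components of any $\theta$ satisfying (\ref{eq:si}). Evaluation embeds the tangent space at $(\bs q,0)$ in the $\mf{so}(3)$-module $\Theta^*$, equivariantly for rotations about $\bs q$. The complexified tangent space contains the weight $1$ twice. An irreducible complex $\mf{so}(3)$-module contains this weight at most once, and then has dimension at least $3$. Thus $N\ge6$.
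\end{proof}

\end{document}
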